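# The Cost of the m-Relation in Approximate Simulation-based Hierarchical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate simulation-based hierarchical control (ASHC), an abstract system has two duties. Its outputs must be tracked by the concrete system with a bounded error, and it must generate every concrete output through a static state map, a property called the $m$-relation. Large abstract inputs help with the second duty but harm the first. This paper determines how many abstract states are needed when both are imposed with the same input set. We fix a contracting, fully actuated model of order $r$, with full-state output and inputs in a convex body $K$. We consider systems of any order, on compact invariant sets, that can reproduce this model and whose outputs have uniformly bounded speed and stay sufficiently close to its outputs. In the worst case over these systems, high precision costs exactly one additional state per facet when $K$ is a polytope. When $K$ is a ball and $r\ge2$, precision $\varepsilon$ costs $\Theta(\varepsilon^{-(r-1)/2})$ additional states. The upper bounds are constructive, and the lower bounds hold for all nonlinear abstractions. A three-phase inverter illustrates the results.

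## I. Introduction

Controllers for large nonlinear plants are often designed on a small model and then transferred to the plant. The ASHC technique of Girard and Pappas [1] makes this transfer rigorous. An *interface* converts the inputs of the small model, or *abstraction*, into inputs of the plant, or *concrete system*, and a *simulation function* bounds the output error. The technique has been developed for networks [2], [3], for linear systems with input constraints [4], and with learned certificates [5]. Niu, Girard and Scarciotti [6] recently gave a construction for nonlinear systems. In addition to a bounded error, they require the *$m$-relation*, which belongs to the tradition of [7] and ensures that the abstraction loses no output of the plant.

However, the two requirements pull the abstract inputs in opposite directions. In [6, Theorem 5], the differential part of the $m$-relation is obtained by making the abstraction fully actuated and letting its input be as large as necessary. The error bound in [6, Theorem 2] grows with that input. If every output of the plant is to be available to the designer with a guaranteed error, the bound must hold for the very inputs that the $m$-relation uses. *How many states does the abstraction then need?* To our knowledge, this question has not been studied.

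In this paper, we answer it in a case that looks easy. The plant can exactly reproduce a contracting, fully actuated model of order $r$ with inputs in a convex body $K$, and every plant output is within $\mu$ of an output of that model. One might expect $r$ states to suffice as $\mu\to0$. They do not. Under the assumptions in Section III-C, the order needed in the worst case for a small precision $\varepsilon$ is

$$
r+(\text{number of facets of }K)\quad\text{for a polytope},\qquad r+\Theta\big(\varepsilon^{-(r-1)/2}\big)\quad\text{for a ball with } r\ge2 .
$$

The main contributions are the two results behind this count. Theorem 1 improves an input-affine abstraction whose $m$-relation respects the input constraints only on average, by appending one storage function per facet. Theorem 2 exhibits contracting plants, arbitrarily close to the model, for which every abstraction of lower order than the plant has an error bounded away from zero.

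The closest lower bounds that we know concern other objects. Delimpaltadakis and Gleizer [8] bound the size of finite abstractions. The Borsuk–Ulam theorem is used in [9] to bound nonlinear widths, and by Kvalheim and Sontag [10] to bound the reconstruction error of autoencoders. In our plants, one application of it produces an error of only $O(\mu)$, so we must accumulate of the order of $1/\mu$ such errors in a common direction. Our extra states are available storages in the sense of Willems [11], and they act like the burstiness constraints of Cruz [12]. In ergodic optimisation, Bochi and Delecroix observed that one vector potential cannot always replace scalar potentials [13, Proposition 2.1]. That obstruction disappears under any positive tolerance, whereas ours persists. Finally, our separated families are a quantitative analogue of hiding sets [14], and $(r-1)/2$ is the classical exponent of polytope approximation [15].

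Section II collects preliminaries, and Section III formulates the problem. Section IV proves the two bounds and combines them. Section V gives an example, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf B$ for its closed unit ball in $\mathbb R^r$, $|A|$ for the Lebesgue measure of $A$, and $w^+=\max(w,0)$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. A function is $C^k$ on a set if it is $C^k$ on a neighbourhood of that set.

## II. Preliminaries

### A. Control Systems

The concrete system and the abstraction are

$$
\Sigma:\ \dot x=f(x,u),\ \ y=h(x),\qquad\qquad \Sigma':\ \dot\xi=\phi(\xi,v),\ \ \psi=\kappa(\xi),
$$

where $f,\phi$ are locally Lipschitz and $h,\kappa$ are continuous. Inputs of $\Sigma$ are measurable and take values in a compact set $\mathbf U$. Its trajectories start in a compact set $\mathbf X\subset\mathbb R^n$ that is forward invariant under all such inputs.

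The abstraction comes with a state set $\mathbf V\subseteq\mathbb R^{\hat n}$ and a compact input set $\mathbf D$ of any dimension. Its *order* is $\hat n$. A trajectory, and its output, are *admissible* if $\xi(t)\in\mathbf V$ and $v(t)\in\mathbf D$ throughout. As in [6, Theorem 2], the abstract controller is responsible for keeping the state in $\mathbf V$.

### B. Notions from Convexity and Topology

Let $K\subset\mathbb R^r$ be compact and convex, with the origin in its interior. Its polar and its gauge are

$$
K^\circ=\{\theta \mid \theta^\top v\le1\ \ \forall v\in K\},\qquad \|v\|_K=\max_{\theta\in K^\circ}\theta^\top v .
$$

Let $F(K,\epsilon)$ be the least number of facets of a polytope $P$ with $K\subseteq P\subseteq(1+\epsilon)K$. Thus $F(K,0)$ is the number of facets of $K$, and it is infinite if $K$ is not a polytope.

For $s\in(0,1]$, points $a_1,\dots,a_N\in\partial K$ are *$s$-separated* if $\|(a_i+a_j)/2\|_K\le1-s$ for all $i\ne j$. Let $H(K,s)$ be the largest such $N$. We need the following standard facts.

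**Lemma 1.** (i) For each integer $N\le F(K,0)$, there is $s>0$ with $H(K,s)\ge N$.

(ii) For $r\ge2$ and $s,\epsilon\in(0,1]$, we have $H(\mathbf B,s)\ge(8s)^{-(r-1)/2}$ and $F(\mathbf B,\epsilon)\le(144/\epsilon)^{(r-1)/2}$.

*Proof.* (i) The set $K$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [16, Theorem 18.8]. Hence there are $N$ such points with distinct hyperplanes. The midpoint of two of them is interior, since a hyperplane supporting $K$ there would support it at both points.

(ii) Take a maximal family of $N$ unit vectors $a_i$ at mutual distances at least $\eta$. Their midpoints have norm at most $1-\eta^2/8$. The balls of radius $\eta$ around the $a_i$ cover the sphere, so projection onto a hyperplane gives $N\ge\eta^{1-r}$. Taking $\eta^2=8s$ proves the first bound.

Now take $\eta^2=\epsilon$. The open balls of radius $\eta/2$ are disjoint and lie in the shell with radii $1\pm\eta/2$. Hence $N\le2r(1+2/\eta)^{r-1}\le(12/\eta)^{r-1}$. Every unit vector $v$ has $a_i^\top v\ge1-\eta^2/2$ for some $i$. Therefore $\{v\mid a_i^\top v\le1\ \forall i\}\subseteq(1+\eta^2)\mathbf B$. ∎

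We use the Borsuk–Ulam theorem [17, Corollary 2B.7] in the following form. A continuous map into $\mathbb R^k$ from a centrally symmetric convex body of dimension $k+1$ takes equal values at some pair of opposite boundary points.

## III. Minimal-Order Problem: Formulation

In this section, we state the two requirements of [6] relative to a common input set $\mathbf D$, and we then pose the problem.

### A. Requirement 1: Bounded Output Discrepancy

**Definition 1.** The abstraction $\Sigma'$ has *precision* $\varepsilon\ge0$ if there exist a $C^1$ function $W$, a locally Lipschitz interface $u_w:\mathbf V\times\mathbf X\times\mathbf D\to\mathbf U$, a function $\alpha\in\mathcal K_\infty$ and a constant $\lambda>0$ such that, for all $(\xi,x,v)\in\mathbf V\times\mathbf X\times\mathbf D$,

$$
W(\xi,x)\ge\alpha(\|\kappa(\xi)-h(x)\|),\qquad \min_{x'\in\mathbf X}W(\xi,x')\le\alpha(\varepsilon),\tag{1}
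$$

$$
\frac{\partial W}{\partial\xi}\phi(\xi,v)+\frac{\partial W}{\partial x}f\big(x,u_w(\xi,x,v)\big)\le-\lambda\big(W(\xi,x)-\alpha(\varepsilon)\big).\tag{2}
$$

This is [6, Definition 3] with a linear decay rate and with the input gain replaced by a constant bound on $\mathbf D$. The second inequality in (1) allows the plant to be initialised compatibly with the abstraction. Since the set $\{W\le\alpha(\varepsilon)\}$ is invariant, Definition 1 implies the following tracking property.

**(T)** For every admissible output $\psi$, there is an output $y$ of $\Sigma$ with $\|\psi(t)-y(t)\|\le\varepsilon$ for all $t$.

Our lower bounds use only (T). They therefore also apply to the nonlinear gains of [6] and to dynamic or non-causal interfaces.

### B. Requirement 2: m-Relation

**Definition 2.** The system $\Sigma$ is *$m$-related to $\Sigma'$ within $\mathbf D$* if $m:\mathbf X\to\mathbf V$ is $C^1$, $h=\kappa\circ m$ on $\mathbf X$, and for every $(x,u)\in\mathbf X\times\mathbf U$ there is $v\in\mathbf D$ with

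$$
\frac{\partial m}{\partial x}f(x,u)=\phi(m(x),v).
$$

A choice $v=\ell(x,u)$ is called a *link*. An abstraction that satisfies Definitions 1 and 2 with the same $\mathbf V$ and $\mathbf D$ is an *$\varepsilon$-solution*.

By Filippov's measurable selection lemma [18], $m$ maps trajectories of $\Sigma$ to admissible trajectories. Admissible trajectories can be concatenated, which gives the following splicing property.

**(S)** Take finitely many trajectories of $\Sigma$ such that the final state of each and the initial state of the next have the same image under $m$. Then the concatenation of their outputs is an admissible output.

### C. Problem Statement

We fix the reference model

$$
\Sigma_0:\quad\dot\zeta=\bar\phi(\zeta)+v,\qquad\psi=\zeta\in\mathbb R^r,\qquad v\in K .
$$

This is the fully actuated form suggested after [6, Theorem 5].

**Assumption 1.** The set $K$ is compact and convex, with $\mathbf B\subseteq K\subseteq\rho\mathbf B$. The map $\bar\phi$ is $C^2$, has a global Lipschitz constant $L$, vanishes at the origin, and satisfies $(\zeta-\zeta')^\top(\bar\phi(\zeta)-\bar\phi(\zeta'))\le-\|\zeta-\zeta'\|^2$ for all $\zeta,\zeta'$.

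In particular, $L\ge1$. The state set of $\Sigma_0$ is $\mathbf Z=2\rho\mathbf B$, which is forward invariant even for inputs in $2K$.

**Definition 3.** A system $\Sigma$ with a $C^2$ output map $h:\mathbb R^n\to\mathbb R^r$ belongs to $\mathcal C(\mu)$ if the following hold, where $\ell(x,u)=\frac{\partial h}{\partial x}f(x,u)-\bar\phi(h(x))$.

- (C1) $h(\mathbf X)=\mathbf Z$ and $\ell(\mathbf X\times\mathbf U)\subseteq2K$.
- (C2) There is a locally Lipschitz $k:\mathbf X\times K\to\mathbf U$ with $\ell(x,k(x,v))=v$.
- (C3) Every output of $\Sigma$ is uniformly within $\mu$ of an admissible output of $\Sigma_0$.

No bound is placed on $n$. For such a plant, $\Sigma_0$ has precision zero with input set $K$, using $W=\|\zeta-h(x)\|^2$. The plant is also $m$-related to $\Sigma_0$ within $2K$, using $m=h$. Each requirement alone is thus met with $r$ states.

**Problem 1.** Given $\varepsilon>0$, find the least integer $n^*(\varepsilon)$ such that, for some $\mu>0$, every system in $\mathcal C(\mu)$ has an $\varepsilon$-solution of order at most $n^*(\varepsilon)$.

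## IV. Minimal-Order Problem: Solution

### A. A Sufficient Number of States

This subsection does not need Assumption 1. We start from any input-affine abstraction

$$
\dot\zeta=\phi_0(\zeta,v)=\bar\phi(\zeta)+\delta(\zeta)v,\qquad\psi=\kappa_0(\zeta),\tag{3}
$$

with $\bar\phi,\delta$ of class $C^2$, $v\in\mathbb R^r$, and a compact state set $\mathbf V_0\subset\mathbb R^{n_0}$. Let $P=\{v\mid\theta_i^\top v\le1,\ i=1,\dots,N\}$ be a bounded polytope.

**Assumption 2.** (a) With input set $P$, system (3) has precision $\varepsilon_0$, with data $W,u_w,\alpha,\lambda$. Moreover, $W$ is $C^2$, and $W$ and $u_w$ are defined and satisfy (2) for all $\zeta$ in a compact neighbourhood $\mathbf V_0^+$ of $\mathbf V_0$.

(b) The system $\Sigma$ is $m_0$-related to (3) within a ball $\bar v\mathbf B$, through a locally Lipschitz link $\ell$. For some $\mu>0$, all trajectories of $\Sigma$ and all $T\ge0$,

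$$
\Big\|\int_0^T\ell(x,u)\,dt\Big\|_P\le T+\mu(T+1).\tag{4}
$$

The link may therefore take values far outside $P$, but only in short bursts.

**Theorem 1.** Suppose Assumption 2 holds. There are constants $C,\mu_0>0$ such that, if $\mu\le\mu_0$ and $M$ is large enough, the input-affine system of order $n_0+N$

$$
\begin{gathered}
\dot\zeta=\phi_0(\zeta,v),\qquad\dot\sigma_i=\omega_i-\theta_i^\top v,\qquad\psi=\kappa_0(\zeta),\\
(\zeta,\sigma)\in\mathbf V_0\times[0,2\mu]^N,\qquad(v,\omega)\in\bar v\mathbf B\times[-M,1+3\mu]^N,
\end{gathered}\tag{5}
$$

is an $\varepsilon$-solution with $\alpha(\varepsilon)=\alpha(\varepsilon_0)+C\sqrt\mu$. The constants $C$ and $\mu_0$ depend only on $\phi_0,\mathbf V_0,\mathbf V_0^+,P,\bar v,\lambda$ and on bounds for the first two $\zeta$-derivatives of $W$ on $\mathbf V_0^+\times\mathbf X$.

We first construct the extra components of $m$. The next lemma combines the available storage of [11] with the usual smoothing argument, as in [19].

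**Lemma 2.** Let $g$ be locally Lipschitz, with $\int_0^Tg(x,u)\,dt\le\mu(T+1)$ along all trajectories of $\Sigma$. Then there is a smooth $S:\mathbf X\to[0,2\mu]$ with $\frac{\partial S}{\partial x}f+g\le3\mu$ on $\mathbf X\times\mathbf U$.

*Proof.* Let $I(x,T,u)$ be the integral of $g-2\mu$ over $[0,T]$ along the trajectory from $x$ with input $u$. For $x\in\mathbf X$, we have $I\le\mu(1-T)$. By Grönwall's inequality, there is an open set $O\supset\mathbf X$ on which $I(\cdot,T,u)$ is defined and Lipschitz, uniformly in $T\le3$ and $u$. After shrinking $O$, we have $I<0$ there for $T\in[2,3]$.

Define $S_0(x)=\sup_{T\le2,\,u}I(x,T,u)$ on $O$. This function is Lipschitz, non-negative, and at most $\mu$ on $\mathbf X$. It also equals the supremum over $T\le3$. Concatenating inputs therefore gives $S_0(x)\ge I(x,t,u)+S_0(x(t))$ for constant $u$ and small $t$. Hence $\frac{\partial S_0}{\partial x}f+g\le2\mu$ for all $u\in\mathbf U$ wherever $S_0$ is differentiable, which is almost everywhere.

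Convolve $S_0$ with a non-negative mollifier of radius $\eta$. Since $S_0$, $f$ and $g$ are locally Lipschitz, the two upper bounds increase by $O(\eta)$ on $\mathbf X\times\mathbf U$. A small $\eta$ gives the claim. ∎

*Proof of Theorem 1.* **The $m$-relation.** By (4), Lemma 2 applies to $g=\theta_i^\top\ell-1$ and gives a function $S_i$. Set $m=(m_0,S_1,\dots,S_N)$, with link

$$
v=\ell,\qquad\omega_i=\frac{\partial S_i}{\partial x}f+\theta_i^\top\ell\le1+3\mu .
$$

By compactness, $\omega_i\ge-M$ for large $M$. Thus Definition 2 holds.

**The simulation function.** The plant will track a point that lags slightly behind $\zeta$. Below, the constants in $O(\cdot)$ have the dependence stated in the theorem. Let $\tau=c\sqrt\mu$, with $c>0$ to be chosen, and take $\mu_0$ so small that $\tau\ge4\mu$. For $e\in\mathbb R^r$, put

$$
q_i=\tau-\sigma_i-\theta_i^\top e,\qquad E(\sigma)=\{e\mid q_i>0\ \ \forall i\}.
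$$

Then $0\in E(\sigma)\subset\tau P$. On $E(\sigma)$ we have $q_i\le R\tau$, where $R=\max_i\max_{v\in P}(1-\theta_i^\top v)$. For small $\mu_0$, we also have $\zeta-\delta(\zeta)e\in\mathbf V_0^+$. Define

$$
\Phi(\zeta,\sigma,x,e)=W\big(\zeta-\delta(\zeta)e,\,x\big)-\mu\sum_{i=1}^N\log\frac{q_i}{R\tau}.
$$

The second term is non-negative, and its Hessian in $e$ is at least $(Rc)^{-2}\sum_i\theta_i\theta_i^\top$. The $\theta_i$ span $\mathbb R^r$, so we can fix $c$ small enough to make the Hessian of $\Phi$ in $e$ positive definite. As $\Phi\to\infty$ at the boundary of $E(\sigma)$, it has a unique minimiser $e^*(\zeta,\sigma,x)$. This minimiser is $C^1$ by the implicit function theorem.

Choose $C_1$ with $|W(\zeta-\delta(\zeta)e,x)-W(\zeta,x)|\le C_1\tau$ for $e\in\tau P$. Set $W'=\Phi(\zeta,\sigma,x,e^*)+C_1\tau$. Dropping the logarithms gives a lower bound, and comparing with $e=0$ gives an upper bound:

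$$
W(\zeta,x)\le W'\le W(\zeta,x)+\mu N\log(2R)+C_1\tau .\tag{6}
$$

Hence $W'$ satisfies (1) when $C$ is large enough.

**The interface.** Let $\tilde\zeta=\zeta-\delta(\zeta)e^*$ and $\tilde v=e^*/\tau\in P$. Apply the locally Lipschitz feedback

$$
u=u_w(\tilde\zeta,x,\tilde v).\tag{7}
$$

Since $\partial\Phi/\partial e=0$ at $e^*$, we may compute $\dot W'$ by differentiating $\Phi$ with any value assigned to $\dot e$. We assign

$$
\dot e=v-\varkappa e^*,\qquad\varkappa=\frac{1+3\mu}{\tau-2\mu}.
$$

Using $\omega_i\le1+3\mu$ and $\sigma_i\le2\mu$, we obtain

$$
\dot q_i=-\omega_i+\varkappa\theta_i^\top e^*=-\omega_i+\varkappa(\tau-\sigma_i-q_i)\ge-\varkappa q_i .
$$

The logarithmic term therefore has derivative at most $\mu N\varkappa=O(\sqrt\mu)$. Next, $\varkappa\tau=1+O(\sqrt\mu)$, $e^*=O(\tau)$ and $\dot\zeta=O(1)$. So the first argument of $W$ has derivative

$$
\bar\phi(\zeta)+\varkappa\,\delta(\zeta)e^*+O(\tau)=\phi_0(\tilde\zeta,\tilde v)+O(\sqrt\mu).
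$$

Inequality (2) for $W$ now gives $\dot W'\le-\lambda(W(\tilde\zeta,x)-\alpha(\varepsilon_0))+O(\sqrt\mu)$. By (6), $W(\tilde\zeta,x)\ge W'-O(\sqrt\mu)$. Thus $W'$ satisfies (2) when $C$ is large enough. ∎

**Remark 1.** Each $\sigma_i$ is a budget for violating one facet of $P$. The functions $S_i$ are needed only to certify the $m$-relation. They do not appear in (5) or (7), and the precision does not depend on $M$.

### B. A Necessary Number of States

Suppose Assumption 1 holds. Fix $s$-separated points $a_1,\dots,a_N\in\partial K$ and $\mu\in(0,1]$, and let $\beta=s/(5\rho)$. We drive the reference model through a fast bilinear actuator:

$$
\Sigma_\mu:\quad
\begin{cases}
\dot z=\bar\phi(z)+\ell,\qquad\ell=b_0+\displaystyle\sum_{i=1}^N\big[\pi_ia_i+\beta w_i(\pi_ia_i-b_i)\big],\\
\mu\dot w_j=-w_j+\chi_j,\qquad j=1,\dots,N,\\
y=z .
\end{cases}
$$

The inputs are $\pi_1,\dots,\pi_N$, $b_0,\dots,b_N$ and $\chi_1,\dots,\chi_N$. With $\pi_0=1-\sum_{i\ge1}\pi_i$, they satisfy

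$$
\pi_i\ge0,\quad b_i\in\pi_iK\quad(0\le i\le N),\qquad-1\le\chi_j\le\sum_{i\ge1,\,i\ne j}\pi_i .
$$

These constraints define a compact convex set $\mathbf U$, and $\Sigma_\mu$ is input affine. One can view $\pi_i$ as the duty cycle of a mode and $w_i$ as the charge of a small capacitor. The capacitor boosts mode $i$, but it can be charged only in other modes. We take $\mathbf X=\mathbf Z\times[-1,1]^N$.

**Lemma 3.** The system $\Sigma_\mu$ is contracting in the Euclidean norm and belongs to $\mathcal C(3L\rho\sqrt\mu)$. Its trajectories satisfy

$$
\Big\|\int_0^T\ell\,dt\Big\|_K\le T+\frac\mu2 .\tag{8}
$$

*Proof.* The part of $\ell$ that depends on $w$ is linear in $w$ and has norm at most $2\rho\beta\max_i|w_i|\le\frac25\max_i|w_i|$. The remaining part lies in $K$. Hence (C1) holds and $\mathbf X$ is invariant. For two solutions with the same input, the same estimate shows that $V=\|z-z'\|^2+\|w-w'\|^2$ satisfies $\dot V\le-V$. Setting $b_0=v$ and all other inputs to zero gives (C2).

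To prove (8), fix $\theta\in K^\circ$ and let $\Delta_i=1-\theta^\top a_i\ge0$. Let $j$ minimise $\Delta_j$. Separation gives $\Delta_i+\Delta_j\ge2s$, and so $\Delta_i\ge s$, for all $i\ne j$. Write $b_i=\pi_i\hat b_i$ with $\hat b_i\in K$. Since $-\Delta_i\le\theta^\top(a_i-\hat b_i)\le2\rho$, we have $w_i\theta^\top(a_i-\hat b_i)\le2\rho w_i^++\Delta_i$. Using $\beta\le1/5$, we obtain

$$
\theta^\top\ell-1\le\sum_{i\ge1}\pi_i\Big(-\frac45\Delta_i+\frac{2s}5w_i^+\Big)\le\frac{2s}5\Big(w_j^+-\sum_{i\ge1,\,i\ne j}\pi_i\Big)\le-\frac{2s\mu}5\,\frac{d}{dt}w_j^+
$$

almost everywhere. The last step uses the constraint on $\chi_j$ where $w_j>0$, and $\frac d{dt}w_j^+=0$ almost everywhere else. Integration gives (8).

For (C3), let $\tau=\sqrt\mu$ and define

$$
\bar\ell(t)=\frac1\tau\int_0^\tau\ell(t+t')\,dt',\qquad Q(t)=\int_0^\tau\Big(1-\frac{t'}\tau\Big)\ell(t+t')\,dt' .
$$

Then $\dot Q=\bar\ell-\ell$ and $\|Q\|\le\rho\tau$. By (8), $v=\bar\ell/(1+\tau)$ lies in $K$, and $\|\bar\ell-v\|\le\rho\tau$. Drive $\Sigma_0$ with $v$ from $\zeta(0)=y(0)$. The variable $e=y+Q-\zeta$ satisfies

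$$
\dot e=\big[\bar\phi(\zeta+e)-\bar\phi(\zeta)\big]+\big[\bar\phi(y)-\bar\phi(y+Q)+\bar\ell-v\big].
$$

The second bracket has norm at most $2L\rho\tau$, and $\|e(0)\|\le\rho\tau$. Contraction gives $\|e\|\le2L\rho\tau$, whence $\|y-\zeta\|\le3L\rho\tau$. ∎

The capacitors thus become invisible at the output as $\mu\to0$. Nevertheless, an accurate solution needs as many states as $\Sigma_\mu$ itself.

**Theorem 2.** Suppose Assumption 1 holds, and let $0\le d<N$. Let $\Sigma'$ be any abstraction of order at most $r+d$ to which $\Sigma_\mu$ is $m$-related within $\mathbf D$. If (T) holds, then

$$
\varepsilon\ \ge\ \frac{s}{6000\,L\rho^2}\Big(1-\Big(\frac dN\Big)^{1/r}\Big)^2-\mu .\tag{9}
$$

Call an index $i$ *exposed at $z$* if there are $w,w'\in[0,\frac12]^N$ with

$$
w_i=0,\qquad w_i'=\tfrac12,\qquad m(z,w)=m(z,w').\tag{10}
$$

At such a point, the abstraction confuses an empty capacitor with a charged one. By compactness, the set of points at which $i$ is exposed is closed.

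**Lemma 4.** In the setting of Theorem 2, at every $z\in\mathbf B$ all but at most $d$ indices are exposed.

*Proof.* Let $\mathcal J$ be any set of $d+1$ indices. Restrict $m$ to $(z+\mathbf B)\times[0,\frac12]^{\mathcal J}$, with the other components of $w$ equal to zero. This is a centrally symmetric convex body of dimension $r+d+1$ in $\mathbf X$. By the Borsuk–Ulam theorem, two opposite boundary points $(z+e,w)$ and $(z-e,w')$ have the same image. Applying $\kappa$ gives $e=0$. Hence $w$ and $w'$ are opposite boundary points of the cube, and $\{w_i,w_i'\}=\{0,\frac12\}$ for some $i\in\mathcal J$. So every set of $d+1$ indices contains an exposed one. ∎

*Proof of Theorem 2.* The exposed indices can change rapidly with $z$. We first find one index that stays exposed for a substantial time along a trajectory of its own mode.

**Step 1: choice of a mode.** Put

$$
\nu=(d/N)^{1/r},\qquad\tau=\frac{1-\nu}4,\qquad\Omega=\frac1{2L}\mathbf B,\qquad T=\frac{\tau}{4L\rho}.
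$$

On $\Omega$ we have $\|\bar\phi\|\le\frac12$. By Lemma 4, there is an index $i$ for which the set $A\subseteq\Omega$ where $i$ is not exposed satisfies $|A|\le\nu^r|\Omega|$.

Let $\bar z$ solve $\dot{\bar z}=\bar\phi(\bar z)+a_i$, with $\bar z(0)$ uniformly distributed in $(1-\tau)\Omega$. Its speed in $\Omega$ is at most $2\rho$, so it stays in $\Omega$ on $[0,T]$. Up to time $T$, the inverse of the flow map has Lipschitz constant at most $e^{LT}\le(1-\tau)^{-1}$. Hence, for each $\vartheta\in[0,T]$,

$$
\Pr[\bar z(\vartheta)\in A]\le\Big(\frac{\nu}{(1-\tau)^2}\Big)^r\le\frac{2\nu}{1+\nu}\le1-2\tau .
$$

Let $G$ be the compact set of times $\vartheta\in[0,T]$ for which $i$ is exposed at $\bar z(\vartheta)$. By Fubini's theorem, we can fix $\bar z(0)$ so that

$$
|G|\ge2\tau T=\frac{(1-\nu)^2}{32L\rho}.\tag{11}
$$

Let $\vartheta_0=\min G$, and let $\vartheta_{j+1}$ be the first point of $G$ that is at least $\vartheta_j+2\mu$. The process stops at some $\vartheta_J$. The intervals $[\vartheta_j,\vartheta_j+2\mu)$ cover $G$, so $2\mu(J+1)\ge|G|$. If $J=0$, the right side of (9) is negative. We may therefore assume $J\ge1$.

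**Step 2: splicing.** For each $j$, choose a pair $w^j,w'^j$ satisfying (10) at $\bar z(\vartheta_j)$. For $j<J$, we construct a trajectory of $\Sigma_\mu$ from $(\bar z(\vartheta_j),w'^j)$ to $(\bar z(\vartheta_{j+1}),w^{j+1})$.

Take $\pi_i=1$ and $b_i=-\bar\phi(z)$, which lies in $K$ for $z\in\Omega$. Then

$$
\dot z=(1+\beta w_i)\big(\bar\phi(z)+a_i\big),\tag{12}
$$

so $z=\bar z(\vartheta)$ with $\dot\vartheta=1+\beta w_i$. Move $w$ affinely from $w'^j$ to $w^{j+1}$ in time $\mu$, and then hold it constant. The required input $\chi=w+\mu\dot w$ has all components in $[-\frac12,1]$, and $\chi_i\le0$. It is therefore allowed.

During the first $\mu$ time units, $\vartheta$ increases by $\mu(1+\beta/4)<2\mu$. So $w$ has reached $w^{j+1}$ by the time $\vartheta=\vartheta_{j+1}$, when we stop. Along this piece, $\int w_i\,dt=\mu/4$.

By (10) and (S), the outputs of the $J$ pieces form an admissible output $\psi$. It is defined on an interval $[0,T']$ with $T'\le T$, since $\dot\vartheta\ge1$.

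**Step 3: comparison.** Choose $\theta\in K^\circ$ with $\theta^\top a_i=1$. As $\mathbf B\subseteq K$, we have $\|\theta\|\le1$. By (12), $\theta^\top(\dot\psi-\bar\phi(\psi))\ge1+\beta w_i/2$. Hence

$$
\int_0^{T'}\theta^\top\big(\dot\psi-\bar\phi(\psi)\big)dt\ \ge\ T'+\frac{\beta\mu J}8\ \ge\ T'+\frac{\beta|G|}{16}-\frac{\beta\mu}8 .
$$

Let $y$ be the output provided by (T). By (8), the same integral for $y$ is at most $T'+\mu/2$. Since $\|\psi-y\|\le\varepsilon$, the two integrals differ by at most $(2+LT')\varepsilon\le\frac{33}{16}\varepsilon$. Consequently $\varepsilon\ge\beta|G|/33-\mu$. Substituting (11) and $\beta=s/(5\rho)$ gives (9). ∎

**Remark 2.** Besides (T), the proof uses only the continuity of $m$, the identity $h=\kappa\circ m$, and (S). The bound therefore also holds for abstractions with state-dependent input constraints.

### C. Combining the Two Bounds

We can now solve Problem 1.

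**Theorem 3.** Suppose Assumption 1 holds. For $0<\varepsilon\le(25000L\rho^2)^{-1}$,

$$
2^{-r}H\big(K,\,25000L\rho^2\varepsilon\big)\ \le\ n^*(\varepsilon)-r\ \le\ F\Big(K,\frac{\varepsilon}{2\rho}\Big).\tag{13}
$$

Moreover, the following statements hold.

(i) If $K$ is a polytope with $N$ facets, then $n^*(\varepsilon)=r+N$ for all sufficiently small $\varepsilon$.

(ii) If $K$ is not a polytope, then $n^*(\varepsilon)\to\infty$ as $\varepsilon\to0$.

(iii) If $K=\mathbf B$, $r\ge2$ and $\varepsilon\le10^{-7}/L$, then

$$
\Big(\frac{10^{-7}}{L\varepsilon}\Big)^{(r-1)/2}\le\ n^*(\varepsilon)-r\ \le\Big(\frac{288}{\varepsilon}\Big)^{(r-1)/2}.
$$

*Proof.* For the upper bound in (13), let $\epsilon=\varepsilon/(2\rho)$, and choose $P$ with $F(K,\epsilon)$ facets and $K\subseteq P\subseteq(1+\epsilon)K$. Given $\Sigma\in\mathcal C(\mu)$, take $W=\|\zeta-h(x)\|^2$ and $u_w=k(x,v/(1+\epsilon))$ for $v\in P$. Then, for all $\zeta\in\mathbb R^r$,

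$$
\dot W\le-2W+2\epsilon\rho\sqrt W\le-\big(W-\varepsilon^2/4\big).
$$

So Assumption 2(a) holds with $\varepsilon_0=\varepsilon/2$ and $\alpha(t)=t^2$. Next, let $(\zeta,v)$ be the trajectory of $\Sigma_0$ that (C3) associates with an output $y$. We have

$$
\int_0^T\ell\,dt=\int_0^Tv\,dt+\big[y-\zeta\big]_0^T-\int_0^T\big(\bar\phi(y)-\bar\phi(\zeta)\big)dt .
$$

The $P$-gauge of this vector is at most $T+2\mu+L\mu T$. Thus Assumption 2(b) holds with $m_0=h$, $\bar v=2\rho$, and $2L\mu$ in place of $\mu$. By (C1), the constants in Theorem 1 are uniform over the class and independent of $\mu$. The resulting precision $(\varepsilon^2/4+C\sqrt{2L\mu})^{1/2}$ is at most $\varepsilon$ for small $\mu$.

For the lower bounds, Lemma 3 shows that any given class $\mathcal C(\mu')$ contains $\Sigma_\mu$ for all small $\mu$. Hence $n^*(\varepsilon)>r+d$ whenever the first term on the right of (9) exceeds $\varepsilon$. Taking $s=25000L\rho^2\varepsilon$, $N=H(K,s)$ and $d=\lfloor2^{-r}N\rfloor$ completes the proof of (13).

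Now take any integer $1\le N\le F(K,0)$, a separated family from Lemma 1(i), and $d=N-1$. Then $n^*(\varepsilon)\ge r+N$ for all small $\varepsilon$. Together with $F(K,\epsilon)\le F(K,0)$, this proves (i) and (ii). Statement (iii) follows from (13) with $\rho=1$, Lemma 1(ii), and $2^r\le4^{r-1}$. ∎

In particular, high precision requires, in the worst case, exactly $3$ states for an interval, $2r+1$ for a simplex, $3r$ for a box, and $r+2^r$ for an $\ell^1$ ball. For the Euclidean ball, the fixed precision $10^{-7}/(4L)$ already requires at least $2^{r-1}$ additional states.

## V. Illustrative Example

### A. System Modelling

Consider a three-phase inverter feeding a resistive-inductive load. In the stationary frame and in normalised units, the averaged current obeys $\dot\zeta=-\zeta+v$ with $\zeta\in\mathbb R^2$. The voltage $v$ lies in the space-vector hexagon

$$
K=\{v\mid\theta_i^\top v\le1,\ i=1,\dots,6\},\qquad\theta_i=\big(\cos\tfrac{i\pi}3,\ \sin\tfrac{i\pi}3\big)^\top .
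$$

Assumption 1 holds with $L=1$ and $\rho=2/\sqrt3$. The class $\mathcal C(\mu)$ describes versions of this circuit with additional fast dynamics of any order.

### B. Eight States Suffice

Apply Theorem 1 as in the proof of Theorem 3, now with $P=K$ and $\varepsilon_0=0$. For small $\mu$, every plant in $\mathcal C(\mu)$ has a solution of precision $O(\mu^{1/4})$. Its states are the two currents and six budgets, one for each side of the hexagon.

### C. Fewer States Do Not Suffice

The points $a_i=\theta_i$ are $\frac14$-separated. The corresponding plant $\Sigma_\mu$ is bilinear, has order eight, and has $\beta=\sqrt3/40$. By Theorem 2, every $\varepsilon$-solution of order at most seven has $\varepsilon\ge2\times10^{-7}-\mu$.

The constant in (9) has not been optimised, and at order two a direct argument gives much more. Since $\kappa(m(z,w))=z$, each map $m(\cdot,w)$ is injective. By invariance of domain [17, Theorem 2B.3], it is open on the interior of $\mathbf Z$. For interior $z$ and for $w'$ near $w$, we thus have $m(z,w')=m(z',w)$ for some $z'$. Applying $\kappa$ gives $z'=z$. Hence $m$ does not depend on $w$.

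At $z=(1+2\beta)a_1$, the choice $w_1=1$, $\pi_1=1$, $b_1=-a_1$ gives $\dot z=0$. The abstraction therefore has an admissible equilibrium with this output. By (8), however, the long-run average of $\theta_1^\top y$ is at most $1$ in the plant. Thus

$$
\varepsilon\ge2\beta=\sqrt3/20\approx0.087
$$

for every second-order solution, however small $\mu$ is.

If the voltage is limited to the disc inscribed in the hexagon, no fixed order suffices. By Theorem 3(iii), the worst-case order is then $\Theta(\varepsilon^{-1/2})$.

## VI. Conclusion

We have studied the ASHC problem when bounded output discrepancy and the $m$-relation share one input set. If an input-affine abstraction has a link that respects a polytope on average, one storage state per facet reconciles the two requirements (Theorem 1). Near a contracting, fully actuated model, no nonlinear abstraction can use fewer states at high precision in the worst case (Theorem 2). This gives the exact order for polytopes and the sharp growth rate for balls (Theorem 3).

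The lower bounds are worst-case statements, and individual plants may need fewer states. The plants that attain them have a number of inputs that grows with $N$. We do not know whether the same growth occurs among input-affine plants with a fixed number of inputs.
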